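# A primal-dual interior-point algorithm for semidefinite optimization with iteration bounds in terms of algebraic and geodesic arcs

Claude

*Autonomous unpublished manuscript*

**Abstract** We add a predictor to Kheirfam's interior-point algorithm for semidefinite optimization and reweight its trigonometric kernel function. We assume the interior-point condition, a start near the central path and an update parameter bounded away from 1. Put $L=\log(n/\epsilon)$. If the relevant part of the central path is approximated within a factor $\Gamma\ge2$ by $T$ algebraic arcs of degree at most $d$, the algorithm stops after $(nd)^{O(1)}T\log\Gamma\,\log^4L$ steps. If it is so approximated by $T$ geodesics of the positive definite cone, the bound is $(n\Gamma)^{O(1)}T\log^4L$. The algorithm is not given the arcs, and it needs neither strict complementarity nor nondegeneracy. Each step costs $n^{O(1)}$ exact real operations, and there are never more than $O(\sqrt n\,L)$ steps, for large or small updates. On an explicit family the geodesic bound is polynomial in $n$ while the other two are exponential.

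**Keywords** Kernel function · Interior-point algorithm · Semidefinite optimization · Central path · Straight-line complexity

**AMS Subject Classifications** 90C22 · 90C51

## 1 Introduction

We consider the semidefinite optimization (SDO) problem and its dual,

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

The matrices lie in the space $\mathbf S^n$ of real symmetric matrices of order $n\ge2$, and $C\bullet X=\mathrm{Tr}(CX)$. The $A_i$ are linearly independent, so $S$ determines $y$, which we omit. We write $E$ for the identity matrix and $\|\cdot\|$ for the Euclidean or Frobenius norm.

We assume the interior-point condition (IPC): some feasible pair has $X,S\succ0$. For each $\mu>0$, exactly one strictly feasible pair then satisfies $XS=\mu E$ [7]. We call $t=\log(1/\mu)$ the *time* and denote this pair by $(X_t,S_t)$. These pairs form the central path. An interior-point method (IPM) that starts at $\mu=1$ and stops when $n\mu<\epsilon$ has to cross the interval $[0,L]$, where $L=\log(n/\epsilon)$. We assume $L\ge2$.

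### 1.1 The kernel function and the algorithm

Kheirfam [10] introduced the kernel function

$$\psi_0(v)=\frac{v^2-1}{2}+\frac4\pi\cot\frac{\pi v}{1+v},\qquad v>0.$$

He proved the iteration bounds $O(n^{3/4}L)$ for large updates and $O(\sqrt nL)$ for small updates. We fix $n^{-1/2}\le\theta<1$, put $\tau=n\theta^2$, and use

$$\psi(v)=\sqrt\tau\,\psi_0(v)\quad(v\le1),\qquad \psi(v)=\psi_0(v)\quad(v\ge1).$$

A constant $\theta$ gives a large-update method. The choice $\theta=n^{-1/2}$ gives a small-update method with $\psi=\psi_0$.

For a strictly feasible pair, let $D\succ0$ be the Nesterov–Todd scaling, defined by $D^2SD^2=X$, and let $V=\mu^{-1/2}DSD$. Then $V^2$ is similar to $XS/\mu$. Functions act on $V$ through its eigenvalues, and we put

$$\Psi=\Psi(V)=\mathrm{Tr}\,\psi(V),\qquad\delta=\tfrac12\|\psi'(V)\|.$$

The search direction is $\Delta X=\sqrt\mu\,DD_XD$, $\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}$, where

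$$(DA_iD)\bullet D_X=0\ \ (1\le i\le m),\qquad D_S\in\mathrm{span}\{DA_iD\},\qquad D_X+D_S=-\psi'(V).\tag{1}$$

We call $(X,S,\mu)$ *acceptable* if the pair is strictly feasible and $\Psi\le2\tau$. Let $\mathcal K=\{1,2,4,\dots\}\cap[1,L]$ and $\nu=|\mathcal K|=O(\log L)$.

**Algorithm 1** Start from a strictly feasible pair with $\mu=1$ and $\Psi\le\tau$. Repeat the following *round*, and stop as soon as the iterate is acceptable and $n\mu<\epsilon$.

1. Until the time has grown by at least $\nu^3$ in this round:
   - set $\mu:=(1-\theta)\mu$;
   - while $\Psi>\tau$, make an *inner iteration*: solve (1) and add $\alpha(\Delta X,\Delta S)$ to $(X,S)$, where $\alpha=\sqrt\tau/(272\delta^2)$.
2. Store $X$ and the current time $t$.
3. For all $\ell,\kappa\in\mathcal K$ and $\rho\in\{\ell/4,\ \ell e^{-13\kappa}\}$ with $\rho\ge1$, take the latest stored $X'$ whose time is at most $t-\ell$, if there is one. Call the predictor (Algorithm 2, Section 3.3) with $X',\rho,\kappa$. It proposes an iterate for time $t+\rho$.
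4. If some proposal is acceptable, move to an acceptable one with the largest $\rho$.

We count one *step* for each inner iteration, each call of the predictor, and each least-squares problem solved within a call. As in [10], real arithmetic, spectral decompositions and elementary functions are exact. A step costs $n^{O(1)}$ such operations, although predictor steps cost more than inner iterations.

### 1.2 Earlier work and the present result

Figure 1 collects known bounds.

| Method | Bound | Restrictions | Ref. |
|---|---|---|---|
| Kernel $\psi_0$, large updates | $O(n^{3/4}L)$ | | [10] |
| Self-regular or parametrized trigonometric kernels, large updates | $O(\sqrt n\log n\;L)$ | | [6, 8, 16] |
| Wide-neighborhood methods | $O(\sqrt n\,L)$ | | [1, 12] |
| Predictor of order $p$ | $K_0+O(\log L)$ | regularity condition; $p$ at least the ramification index; constants depend on the instance | [14] |
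| Subspace layered least squares | $O(n^{1.5}\log(n/\gamma)\,T)$ | linear optimization; $T$ line segments in the neighborhood $x_is_i\ge\gamma\mu$ | [3] |

**Fig. 1** Earlier iteration bounds

For linear optimization (LO), Touil and Fathi-Hafshejani [19] report a kernel that closes the gap between large and small updates. Kernel bounds of this kind remain linear in $L$. Faster rates for SDO are known locally. Luo, Sturm and Zhang [13] assume strict complementarity. Mohammad-Nezhad, Sampourmahani and Terlaky [14] replace it by a regularity condition, building on [5]. Their predictor order must reach the ramification index of the path, which can be exponential in $n$.

The closest result is that of Allamigeon, Dadush, Loho, Natura and Végh [3]. Their IPM for LO matches, up to a polynomial factor, the least number of line segments needed to follow the central path. We prove a result of this type for SDO, and we allow the competing curve to have curved pieces.

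**Definition 1** For $X,Y\succ0$, write $X\sim_\Gamma Y$ if $\Gamma^{-1}Y\preceq X\preceq\Gamma Y$. An *arc* is a continuous positive definite matrix function $Y(t)$ on a closed interval $I\subseteq[0,L]$. It *tracks the path within $\Gamma$* if $Y(t)\sim_\Gamma X_t$ on $I$.

- The arc is *algebraic of degree at most $d$* if the points $(e^{-t},Y(t))$ lie on a complex algebraic curve of degree at most $d$.
- It is *geodesic* if $Y(t)=Ge^{-2t\Lambda}G^T$, with $G$ nonsingular and $\Lambda=\mathrm{diag}(a_1,\dots,a_n)$. The *exponents* $a_i$ may be any real numbers.

Arcs need not be feasible, and consecutive arcs need not meet. Suppose that the intervals of $T$ arcs cover $[0,L]$, that the arcs track the path within $\Gamma\ge2$, and that $\theta$ is bounded away from 1. Theorem 15 bounds the number of steps by

$$(nd)^{O(1)}\,T\log\Gamma\,\log^4L\quad\text{(algebraic arcs)},\qquad(n\Gamma)^{O(1)}\,T\log^4L\quad\text{(geodesic arcs)}.$$

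The first bound compares Algorithm 1 with line steps and with higher-order predictors, even if their arcs are chosen with full knowledge of the path. The second involves neither the degree nor the ramification index of the path. These two bounds are our contribution. The algorithm also keeps the worst-case order $O(\sqrt nL)$, which we do not claim as new.

Several ideas come from earlier work. The plan of using a competing curve to cut the path into regular stretches is from [3]. The logarithmic view of the path is from [2], and layered least-squares steps go back to Vavasis and Ye [20]. Geodesic updates appear in [17]. The weight in $\psi$ imitates the separate treatment of small complementarity products by Ai and Zhang [1], and our analysis of inner iterations follows [4, 10, 16].

Section 2 treats the proximity function and reduces algebraic arcs to geodesic ones. Section 3 analyzes the inner iteration and the predictor. Section 4 proves the iteration bounds, and Section 5 concludes.

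## 2 Properties of the proximity function and the central path

### 2.1 Some technical results

**Lemma 2** *Write $\psi_0'(v)=v-g(v)$.*

(a) *$\psi$ is continuously differentiable, $\psi(e^x)$ is convex, and $\frac12(v-1)^2\le\psi(v)\le\frac12\psi'(v)^2$.*

(b) *For $v>1$ we have $1\le\psi''(v)\le2$ and $\psi(v)\le(v-1)^2$.*

(c) *For $v\le1$ we have $\max\{1/v,\,4/(\pi v)^2\}\le g(v)\le v^{-2}$, and $\psi'$ has Lipschitz constant $17\sqrt\tau\,g(v)^2$ on $[v/2,\infty)$.*

*Proof* Put $u=\pi/(1+v)$ and $h=\pi-u=vu$. Differentiation gives

$$g=\Big(\frac{2u}{\pi\sin u}\Big)^2,\qquad-g'=\frac2\pi\,g\,u\,(1-u\cot u)>0.$$

Thus $g(1)=1$, $\psi_0(1)=\psi_0'(1)=0$ and $\psi_0''>1$. So $\psi$ is continuously differentiable and strongly convex with modulus 1, which gives the inequalities in (a). For $v\ge1$ we have $u\le\pi/2$ and hence $-g'\le1$. This proves (b).

For $v\le1$ we have $h\le\pi/2$, and concavity gives $1-2h/\pi\le h\cot h\le1$. Therefore

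$$-\frac{vg'}{g}=\frac2\pi(h+uh\cot h)\in[1,2].$$

It follows that $1/v\le g(v)\le v^{-2}$ and $g(v/2)\le4g(v)$. Also $\sin u=\sin h\le vu$ gives $g\ge4/(\pi v)^2$. On $[v/2,1]$ we get $\psi_0''\le1+4g(v/2)/v\le17g(v)^2$, which proves (c).

Finally, $v\psi_0''+\psi_0'=2v-vg'-g>0$ for $v\le1$, and this expression is clearly positive for $v\ge1$. So $\psi(e^x)$ is convex. □

**Lemma 3** *If $\Psi\le2\tau$ before a $\mu$-update, then $\Psi\le10\tau/(1-\theta)$ after it.*

*Proof* The update multiplies $V$ by $\beta=(1-\theta)^{-1/2}$, and $\beta-1\le\beta\theta$. If $\beta v\le1$, then $\psi(\beta v)\le\psi(v)$. Otherwise

$$\psi(\beta v)\le(\beta v-1)^2\le2\beta^2(v-1)^2+2\beta^2\theta^2\le4\beta^2\psi(v)+2\beta^2\theta^2.$$

Sum over the eigenvalues and use $n\theta^2=\tau$. □

**Lemma 4** *Let $\mu=e^{-t}$.*

(a) *If $t\le t'$, then $X_{t'}\preceq2nX_t$ and $X_t\preceq2ne^{t'-t}X_{t'}$.*

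(b) *If a strictly feasible pair has $X\bullet S\le9n\mu$ and $\lambda_{\min}(XS)\ge\gamma\mu$, where $0<\gamma\le1$, then $X\sim_{10n/\gamma}X_t$.*

(c) *An acceptable iterate has $X\bullet S\le9n\mu$ and $X\sim_{810n^3}X_t$, and the eigenvalues of $V$ lie in $[1/(9n),3\sqrt n]$.*

*Proof* For a feasible pair, $(X-X_t)\bullet(S-S_t)=0$. Equivalently,

$$\mathrm{Tr}(XX_t^{-1})+\mathrm{Tr}(SS_t^{-1})=n+X\bullet S/\mu.$$

For $(X_{t'},S_{t'})$ the right side is at most $2n$, which gives (a). In (b) it is at most $10n$. Hence $X\preceq10nX_t$ and $X\succeq\gamma\mu S^{-1}\succeq\gamma X_t/(10n)$.

For (c), Lemma 2(a) gives $\|V\|\le\sqrt n+2\sqrt\tau\le3\sqrt n$. By Lemma 2(c), an eigenvalue $v\le1$ satisfies $2n\ge\psi(v)\ge\frac4{\pi^2}(1/v-1)-1$, so $v\ge1/(9n)$. Now apply (b). □

### 2.2 From algebraic arcs to geodesic arcs

In this subsection $Y$ is an algebraic arc of degree at most $d$ that tracks the path within $\Gamma\ge2$ on $I$. Put $\bar d=nd$, and write

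$$Y=U\,\mathrm{diag}(f_1,\dots,f_n)\,U^T$$

with $U$ unit lower triangular. The pivots $f_i$ are Schur complements, so they are monotone in $Y$ for the order $\preceq$. The next proof is the classical Newton polygon argument.

**Lemma 5** *The interval $I$ is a union of $\bar d^{\,O(1)}$ closed intervals with the following property. On each there are fractions $r_1,\dots,r_n$, with numerators and denominators at most $\bar d$ in modulus, such that each $\log f_i(t)+r_it$ varies by at most $\bar d^{\,O(1)}\log\Gamma$.*

*Proof* By taking a common refinement, it suffices to treat one pivot $f$. It is a quotient of consecutive leading minors, so the rational map $(\mu,Y)\mapsto(\mu,f)$ has degree at most $n$. By Bézout's theorem, a nonzero polynomial of degree at most $\bar d$ vanishes at all points $(e^{-t},f(t))$.

At each such point, the two largest terms of this polynomial differ in modulus by a factor at most $(\bar d+1)^2$. Put $\beta=2\log(\bar d+1)$. Taking logarithms, we see that the graph of $\log f$ is covered by at most $(\bar d+1)^4$ strips of the forms

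$$|t-c|\le\beta\qquad\text{or}\qquad|\log f+rt-c|\le\beta,$$

where $r$ is a fraction as in the statement.

Two strips with different slopes meet over a time interval of length at most $4\beta\bar d^{\,2}$. Set aside these intervals and those given by strips of the first form. On each of them $r=0$ will do, since Lemma 4(a) gives

$$|\log f(t)-\log f(t')|\le|t-t'|+\log(2n\Gamma^2).$$

On each remaining interval, the sets of times belonging to different slopes are disjoint and relatively closed. By connectedness only one slope $r$ occurs. The range of $\log f+rt$ is then connected and is covered by $(\bar d+1)^4$ intervals of length $2\beta$. The bound extends to the endpoints by continuity. □

**Lemma 6** *On each interval of Lemma 5, a geodesic arc with exponents $a_i=r_i/2$ tracks the path within a factor $M$ such that $\log M\le\bar d^{\,O(1)}\log(\Gamma L)$.*

*Proof* It suffices to approximate $Y$ by such an arc, and for this we may apply constant congruences to $Y$. After a diagonal congruence, $|\log f_i(t)+2a_it|\le\bar d^{\,O(1)}\log\Gamma$.

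Let $|t-t'|\le1$ and $\Omega=U(t)^{-1}U(t')$. Lemma 4(a) gives $Y(t')\preceq2en\Gamma^2Y(t)$. Hence

$$|\Omega_{ik}|\le\big(2en\Gamma^2f_i(t)/f_k(t')\big)^{1/2}\le\Gamma_1e^{-t(a_i-a_k)},$$

where $\Gamma_1\ge1$ and $\log\Gamma_1\le\bar d^{\,O(1)}\log\Gamma$. Multiplying $U$ on the left by a constant unit lower triangular matrix changes neither $\Omega$ nor the pivots. We use such multiplications to arrange that

$$|U_{ik}(t)|\le\Gamma_2^{\,i-k}e^{-t(a_i-a_k)}\quad(i\ge k),\qquad\Gamma_2=n\Gamma_1(L+1).\tag{2}$$

This holds for $i=k$. Suppose it holds for $i-k<j$, and let $i-k=j$. Then

$$|U_{ik}(t')-U_{ik}(t)|=\Big|\sum_{k<l\le i}U_{il}(t)\Omega_{lk}\Big|\le n\Gamma_1\Gamma_2^{\,j-1}e^{-t(a_i-a_k)}.$$

Let $t_{ik}$ be an endpoint at which $e^{-t(a_i-a_k)}$ is least. It is reached from $t$ in at most $L+1$ moves of length at most 1. So $U_{ik}(t)-U_{ik}(t_{ik})$ obeys the bound in (2).

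Now multiply $U$ on the left by $E-\sum_{i-k=j}U_{ik}(t_{ik})e_ie_k^T$. This subtracts the constants from the $j$th subdiagonal and leaves the earlier subdiagonals unchanged. The induction is complete.

By (2), $\hat U=e^{t\Lambda}Ue^{-t\Lambda}$ is unit lower triangular with $|\hat U_{ik}|\le\Gamma_2^{\,i-k}$. Hence $|(\hat U^{-1})_{ik}|\le(2\Gamma_2)^{i-k}$. The claim follows from $e^{t\Lambda}Ye^{t\Lambda}=\hat U\,\mathrm{diag}(e^{2ta_i}f_i)\,\hat U^T$. □

## 3 Analysis of the algorithm

### 3.1 The default step size

**Theorem 7** *An inner iteration preserves strict feasibility and decreases $\Psi$ by at least $\sqrt\tau/272$.*

*Proof* Since $\Psi>\tau$, Lemma 2(a) gives $2\delta\ge\sqrt\tau$. Let $v=\min\{1,\lambda_{\min}(V)\}$. Then $\sqrt\tau(g(v)-v)\le2\delta$, so $1/v\le g(v)\le4\delta/\sqrt\tau$.

The matrices $D_X,D_S$ are orthogonal, so $\|D_X\|^2+\|D_S\|^2=4\delta^2$. Since $2\alpha\delta\le v/2$, both $V_1=V+\alpha D_X$ and $V_2=V+\alpha D_S$ have their spectra in $[v/2,\infty)$. This proves strict feasibility. By Lemma 2(c), $\psi'$ has Lipschitz constant $1/\alpha$ on this interval.

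Let $V'$ be $V_1$ or $V_2$, and let $(v_i,u_i)$ and $(v'_k,u'_k)$ be orthonormal eigenpairs of $V$ and $V'$. Then

$$\begin{aligned}\Psi(V')-\Psi(V)-\psi'(V)\bullet(V'-V)&=\sum_{i,k}(u_i^Tu_k')^2\big[\psi(v_k')-\psi(v_i)-\psi'(v_i)(v_k'-v_i)\big]\\&\le\frac{\|V'-V\|^2}{2\alpha}.\end{aligned}$$

The eigenvalues of the new matrix $V_+$ are the singular values of $V_1^{1/2}V_2^{1/2}$. By Horn's inequalities [9, Section 3.3], their logarithms are majorized by the numbers $\frac12\log(\lambda_i(V_1)\lambda_i(V_2))$, with both spectra in decreasing order. Convexity of $\psi(e^x)$ therefore gives, as in [16],

$$\Psi(V_+)\le\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big)\le\Psi(V)-\alpha\delta^2=\Psi(V)-\sqrt\tau/272.\qquad\square$$

### 3.2 Scalings and tableaux

Give $\mathbf R\times\mathbf S^n\times\mathbf S^n$ its standard orthonormal coordinates. There are $\bar n=n^2+n+1$ of them. The equality constraints define the subspace

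$$\mathcal M=\{(\xi,X,S):\ A_i\bullet X=\xi b_i\ (1\le i\le m),\ \ S-\xi C\in\mathrm{span}\{A_i\}\}.$$

For nonsingular $G$, put

$$\Pi(G,t)(\xi,X,S)=(\xi,\ GXG^T,\ e^{-t}G^{-T}SG^{-1}),\qquad\mathcal M(G,t)=\Pi(G,t)^{-1}\mathcal M.$$

Then $\mathcal M(GW,t+s)=\Pi(W,s)^{-1}\mathcal M(G,t)$. The derivative of $\Pi$ at $(E,0)$ in the direction $(H,u)$ is

$$\Pi'(H,u)(\xi,X,S)=(0,\ HX+XH^T,\ -uS-H^TS-SH).$$

A set $B$ of coordinates, with complement $\bar B$, is a *basis* of a subspace $\mathcal N$ if $\mathcal N=\{z:z_{\bar B}=Rz_B\}$. We call $R$ the *tableau*. A basis of maximal determinant has $|R_{pq}|\le1$ by Cramer's rule. One with $|R_{pq}|\le2$ can be found in $n^{O(1)}$ operations [11].

Put $\Upsilon_R=\binom{\mathrm{Id}}{R}$ and $\Xi_R=(-R\ \ \mathrm{Id})$, and note that $\mathrm{dist}(z,\mathcal N)\le\|\Xi_Rz\|$. For a small linear map $\Phi$, the tableau of $(\mathrm{Id}+\Phi)\mathcal N$ is

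$$\big(R+(\Phi\Upsilon_R)_{\bar B}\big)\big(\mathrm{Id}+(\Phi\Upsilon_R)_B\big)^{-1}=R+\Xi_R\Phi\Upsilon_R+\text{remainder}.\tag{3}$$

If all $|R_{pq}|\le3$ and $\|\Phi\|\le n^{-c}$ for a suitable absolute $c$, the remainder has norm at most $n^{O(1)}\|\Phi\|^2$.

Let $R*W$ be the tableau of $\Pi(W,0)^{-1}\mathcal N$ in the same basis. By (3), for similarly small $K$,

$$\|R*(E+K)-R-J_RK\|\le n^{O(1)}\|K\|^2,\qquad J_RK:=-\Xi_R\Pi'(K,0)\Upsilon_R.\tag{4}$$

The entries of the linear map $J_R$ are polynomials of degree at most two in $R$.

Now fix $\Lambda=\mathrm{diag}(a_1,\dots,a_n)$. Then $\Pi(e^{-s\Lambda},s)=e^{-sw}$, where $w$ is diagonal. Its entries, the *weights*, are $0$ for $\xi$, $a_i+a_k$ for $X_{ik}$, and $1-a_i-a_k$ for $S_{ik}$.

The *rate* of a tableau position $(p,q)$ is $w_p-w_q$. The rate of a position $(i,k)$ in an $n\times n$ matrix is $a_i-a_k$, which is also a difference of weights. We write $r_e$ for the rate of position $e$. Let $R(s)$ and $W(s)$ be obtained by multiplying each entry by $\exp(sr_e)$. Thus $W(s)=e^{s\Lambda}We^{-s\Lambda}$. If $R$ is the tableau of $\mathcal M(G,t)$, then $R(s)$ is that of $\mathcal M(Ge^{-s\Lambda},t+s)$. Moreover,

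$$(R*W)(s)=R(s)*W(s),\qquad(J_{R(s)})_{ef}=\exp\big(s(r_e-r_f)\big)(J_R)_{ef}.\tag{5}$$

For $h>0$, let $\mathfrak n(h)$ be the space of $n\times n$ matrices supported on positions of rate at least $h$. Its members are nilpotent, and $\mathfrak n(h)\mathfrak n(h')\subseteq\mathfrak n(h+h')$. In particular, $E+\mathfrak n(h)$ is a group.

**Lemma 8** *For any subspace $\mathcal N$ and real diagonal $w$, a compact interval splits into at most $1+24\bar n^5$ intervals, on each of which $e^{sw}\mathcal N$ has a fixed basis with all $|R_{pq}(s)|\le2$.*

*Proof* Order the coordinates so that $w_1\le\dots\le w_{\bar n}$. Let $P(s)$ be the orthogonal projector onto $e^{sw}\mathcal N$, and let $Q_k$ project onto the coordinates after the $k$th. From $P'=wP+Pw-2PwP$ we obtain

$$\frac d{ds}\mathrm{Tr}(Q_kP)=2\sum_{q\le k<p}(w_p-w_q)P_{pq}^2\ge(w_{k+1}-w_k)\|Q_kP-PQ_k\|^2.$$

So the potential $\sum_k\mathrm{Tr}(Q_kP)$ is nondecreasing, and it lies in $[0,\bar n^2]$.

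Take a basis with all $|R_{pq}|\le1$, keep it until some $|R_{pq}(s)|$ reaches 2, and then start again. The entry that reaches 2 has a rate $r>0$. Its modulus was at least 1 during the last $(\log2)/r$ time units, all within the current interval. Choose $k$ with $q\le k<p$ and $w_{k+1}-w_k\ge r/\bar n$.

During this period let $z$ be column $q$ of $\Upsilon_{R(s)}$, and let $y^T$ be row $p$ of $\Xi_{R(s)}$. Then $Pz=z$ and $Py=0$, and both vectors have norm at most $2\sqrt{\bar n}$. Their supports meet only in $\{p,q\}$, so

$$y^T(Q_kP-PQ_k)z=y^TQ_kz=R_{pq}(s).$$

Hence $\|Q_kP-PQ_k\|\ge1/(4\bar n)$. The potential therefore grows by at least $(\log2)/(16\bar n^3)$ before each change of basis. □

From now on $M\ge810n^3$, and $x\lesssim y$ means $x\le M^cy$ for an absolute constant $c$. The next lemma says that $\mathcal M(G,t)$ has no approximate infinitesimal symmetry $\Pi'(K,0)$ with $K$ of real spectrum. It takes the place of a nondegeneracy assumption.

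**Lemma 9** *Let $\hat X=G^{-1}X_tG^{-T}$ satisfy $\|\hat X^{\pm1}\|\lesssim1$. Let $P$ be the orthogonal projector onto $\mathcal M(G,t)$, and let $R$ be a tableau of this space. Every real $K$ with real eigenvalues satisfies*

$$\|K\|\lesssim\|(\mathrm{Id}-P)\Pi'(K,0)P\|\qquad\text{and}\qquad\|K\|\lesssim\|J_RK\|.$$

*Proof* The space contains $z=(1,\hat X,\hat X^{-1})$, and

$$\Pi'(K,0)z=(0,\ Z,\ -\hat X^{-1}Z\hat X^{-1}),\qquad Z=K\hat X+\hat XK^T.$$

Let $\beta$ be the distance of this vector from $\mathcal M(G,t)$. It is at most $\|z\|$ times either right-hand side, so it suffices to prove $\|K\|\lesssim\beta$.

Subtract a multiple of $z$ from the nearest point to obtain $(0,X'',S'')\in\mathcal M(G,t)$ at distance $\lesssim\beta$ from $\Pi'(K,0)z$. The equality constraints give $X''\bullet S''=0$. So

$$Z_1=\hat X^{-1/2}X''\hat X^{-1/2}\qquad\text{and}\qquad Z_2=\hat X^{1/2}S''\hat X^{1/2}$$

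are orthogonal. Put $\hat K=\hat X^{-1/2}K\hat X^{1/2}$. Both $Z_1$ and $-Z_2$ are at distance $\lesssim\beta$ from $\hat K+\hat K^T$. Thus $\|Z_1\|\le\|Z_1+Z_2\|\lesssim\beta$, and $\|\hat K+\hat K^T\|\lesssim\beta$. Finally,

$$\|\hat K+\hat K^T\|^2=2\|\hat K\|^2+2\,\mathrm{Tr}(K^2)\ge2\|\hat K\|^2.\qquad\square$$

### 3.3 The predictor

The predictor seeks a scaling and exponents for which the tableau hardly changes over a time $\rho$. Lines 1–3 below find a rough scaling. An error of rate $r$ grows by the factor $e^{\rho r}$ during the move, so line 5 reduces these errors, one dyadic layer of rates at a time.

**Algorithm 2** The input is the iterate $(X,S)$ at time $t$, an earlier $X'$, and $\rho,\kappa$. Put

$$\sigma=\rho e^{12\kappa},\qquad h_j=2^{j+2}\kappa/\rho,\qquad\rho_j=(1+2^{-j})\rho.$$

If an operation is undefined, return nothing.

1. Find $\bar G$ with $X=\bar G\bar G^T$ and $X'=\bar G\Sigma^2\bar G^T$, where $\Sigma\succ0$ is diagonal with nondecreasing entries.
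2. Let $P$ be the orthogonal projector onto $\mathcal M(\bar G,t)$. Find a lower triangular $H$ minimizing $\|(\mathrm{Id}-P)\Pi'(-H,1)P\|$.
3. Solve $F-\mathrm i\sigma(HF-FH^T)=E$, where $\mathrm i^2=-1$, and put $Q=\mathrm{Re}\,F$. Write the symmetric part of $Q^{-1/2}HQ^{1/2}$ as $U\Lambda U^T$, with $U$ orthogonal and $\Lambda$ diagonal. Put $G_0=\bar GQ^{1/2}U$. Rates now refer to $\Lambda$.
4. Choose a basis $B$ of $\mathcal M(G_0,t)$ whose tableau entries have modulus at most 2.
5. For $j=0,1,\dots$, while $h_j\le2$, let $R_j$ be the tableau of $\mathcal M(G_j,t)$ in $B$. Find $K\in\mathfrak n(h_j)$ minimizing
$$\sum_{e:\ r_e\ge h_j/2}\omega_j(r_e)^2\,(R_j+J_{R_j}K)_e^2,\qquad\omega_j(r)=\exp\big(\rho_{j+1}\min\{r,2h_j\}\big),$$
and put $G_{j+1}=G_j(E+K)$.
6. Let $G^+=G_je^{-\rho\Lambda}$ for the last $G_j$ obtained. Take the vector of $\mathcal M(G^+,t+\rho)$ with the same $B$-coordinates as $\Pi(G_0,t)^{-1}(1,X,S)$. Divide it by its first coordinate, apply $\Pi(G^+,t+\rho)$, and return the resulting pair.

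A returned pair satisfies the equality constraints exactly. In Algorithm 1 a call takes $O(\nu)$ steps, because $\rho\le L$.

Call an interval $I$ *regular* if a geodesic arc $Ge^{-2t\Lambda_*}G^T$ tracks the path within $M$ on $I$, and the spaces $\mathcal M(Ge^{-t\Lambda_*},t)$ for $t\in I$ have a common basis with tableau entries of modulus at most 2. Define

$$\varphi(\ell)=\max\{|r|e^{-|r|\ell/2}:\ r\text{ is a difference of two weights of }\Lambda_*\}.$$

For the rest of this section we assume the following.

**Hypothesis (H)** The current iterate has time $t$ and $\Psi\le\tau$. The matrix $X'$ belongs to an acceptable iterate with time $t-\ell'$, where $\ell'\ge\ell$. The interval $[t-\ell',t+\ell]$ is regular, and

$$c_0\log M\le\kappa\le\ell,\qquad1\le\rho\le\ell/4,\qquad\rho\,\varphi(\ell)\le e^{-13\kappa}.\tag{6}$$

Put $\zeta=e^{-\kappa}$ and $\varphi=\varphi(\ell)$, so that $\sigma\varphi\le\zeta$. Only finitely many exponents $c$ are hidden in the signs $\lesssim$ below, and none depends on $c_0$. We fix the absolute constant $c_0$ so large that each $M^c\zeta$ is as small as required. The algorithm does not use $c_0$.

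Write the geodesic at time $t+s$ as $G_*e^{-2s\Lambda_*}G_*^T$, with exponents $a_1^*\le\dots\le a_n^*$. Let $R_*(s)$ be its bounded tableau; here alone, rates refer to $\Lambda_*$. An entry of rate $r$ is bounded by 2 at $s=\pm\ell$, and hence by $2e^{-|r|\ell/2}$ for $|s|\le\ell/2$. Therefore

$$\|R_*'(s)\|\lesssim\varphi\qquad(|s|\le\ell/2).\tag{7}$$

**Lemma 10** *Under (H), lines 1–3 are well defined, and $Z=G_*^{-1}G_0$ satisfies*

$$\|Z^{\pm1}\|\lesssim1,\qquad\|\Lambda_*Z-Z\Lambda\|\lesssim1/\sigma.$$

*The diagonal entries of $\Lambda$ differ from each other by less than 2.*

*Proof* *Line 1.* Put $W=G_*^{-1}\bar G$. By Lemma 4(c) and tracking at the times $t$ and $t-\ell'$, the matrices $W$ and $e^{-\ell'\Lambda_*}W\Sigma$ and their inverses have norm $\lesssim1$. Comparing singular values gives $\Sigma_{ii}\lesssim e^{\ell'a_i^*}\lesssim\Sigma_{ii}$. Consequently,

$$|W_{ik}|,\ |(W^{-1})_{ik}|\lesssim\min\{1,\ e^{\ell'(a_i^*-a_k^*)}\}.\tag{8}$$

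Let $H_*=W^{-1}\Lambda_*W$. For $i<k$,

$$(H_*)_{ik}=\sum_l(W^{-1})_{il}\,(a_l^*-a_i^*)\,W_{lk}.$$

If $a_l^*\ge a_i^*$, use the decay in (8) for the first factor. Otherwise $a_l^*<a_i^*\le a_k^*$, and we use it for the last factor. In both cases the term has modulus $\lesssim re^{-\ell r}\le\varphi$, where $r=|a_l^*-a_i^*|$. So the lower triangular part $H_1$ of $H_*$ satisfies $\|H_1-H_*\|\lesssim\varphi$.

*Line 2.* Let $w_*$ be the weight matrix of $\Lambda_*$. Then $\Xi_{R_*(0)}w_*\Upsilon_{R_*(0)}=R_*'(0)$ and

$$\Pi'(-H_*,1)=-\Pi(W,0)^{-1}w_*\Pi(W,0).$$

By (7), the objective in line 2 is $\lesssim\varphi$ at $H_*$. The same then holds at $H_1$, and hence at the minimizer $H$. Lemma 9, applied to the triangular matrix $H-H_1$, gives $\|H-H_*\|\lesssim\varphi$.

*Line 3.* The matrices $e^{\mathrm iuH_*}$ have norm $\lesssim1$ for all real $u$. The operator $F\mapsto F-\mathrm i\sigma(H_*F-FH_*^T)$ has the inverse

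$$F\mapsto\int_0^\infty e^{-u}\,e^{\mathrm iu\sigma H_*}F\,e^{-\mathrm iu\sigma H_*^T}\,du.$$

This inverse has norm $\lesssim1$. It maps $E$ to a Hermitian $F_*\succ0$ with $\|F_*^{\pm1}\|\lesssim1$.

Replacing $H_*$ by $H$ perturbs the operator by $\lesssim\sigma\varphi\le\zeta$. So the equation in line 3 has a unique solution $F$, which is Hermitian by uniqueness, and $\|F-F_*\|\lesssim\zeta$. Hence $Q\succ0$ and $\|Q^{\pm1}\|\lesssim1$.

Taking imaginary parts gives $\sigma(HQ-QH^T)=\mathrm{Im}\,F$. Thus the skew part of $Q^{-1/2}HQ^{1/2}$ has norm $\lesssim1/\sigma$. Since $Z=WQ^{1/2}U$ and $\varphi\le1/\sigma$, both estimates for $Z$ follow.

Lemma 4 gives $1\lesssim\Sigma_{ii}^2\lesssim e^{\ell'}$. As $\ell'\ge c_0\log M$, all $a_i^*$ lie in $[-\frac12,1]$. Each column of $Z$ has an entry of modulus $\gtrsim1$, so each $a_k$ is at distance $\lesssim1/\sigma\le\zeta^{12}$ from some $a_i^*$. This proves the last claim. □

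**Lemma 11** *Under (H), $G_0=\tilde G_0(E+N_0)$ with $N_0\in\mathfrak n(h_0)$ and $\|N_0\|\le\zeta e^{-\rho_0h_0}$, where $\mathcal M(\tilde G_0,t)$ has a tableau $\tilde R_0$ in $B$ such that*

$$\|\tilde R_0(s)-R_0\|\lesssim\zeta^2\qquad(0\le s\le\rho_0).$$

*Proof* Obtain $\tilde Z$ from $Z$ by setting to zero the entries with $|a_i^*-a_k|>\zeta^2/\rho$. By Lemma 10,

$$\|Z-\tilde Z\|\lesssim\rho/(\zeta^2\sigma)=\zeta^{10}.$$

So $Z=\tilde Z(E+N)$ with $\|N\|\lesssim\zeta^{10}$.

Let $[\cdot]$ be the coordinate projection onto $\mathfrak n(h_0)$. By contraction, $K+[NK]=-[N]$ has a solution $K\in\mathfrak n(h_0)$ with $\|K\|\le2\|N\|$. Define

$$E+N^-=(E+N)(E+K),\qquad E+N_0=(E+K)^{-1},\qquad\tilde G_0=G_*\tilde Z(E+N^-).$$

Then $G_0=\tilde G_0(E+N_0)$. Both $N^-$ and $N_0$ have norm $\lesssim\zeta^{10}$, and $N^-$ is supported on rates below $h_0$. Since $e^{-\rho_0h_0}=\zeta^8$, the bound on $N_0$ holds, and $\|N^-(s)\|\lesssim\zeta^2$ for $0\le s\le\rho_0$.

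For these $s$ we have $\tilde G_0e^{-s\Lambda}=G_*e^{-s\Lambda_*}Z_s$, where

$$Z_s=e^{s\Lambda_*}\tilde Ze^{-s\Lambda}\big(E+N^-(s)\big),\qquad\|Z_s-Z\|\lesssim\zeta^2.$$

Since $\rho_0\le\ell/2$, (7) shows that the graph of $R_*(s)$ is the image of the graph of $R_*(0)$ under a map $\mathrm{Id}+\Phi_s$ with $\|\Phi_s\|\lesssim\rho\varphi\le\zeta^{13}$. Therefore

$$\mathcal M(\tilde G_0e^{-s\Lambda},t+s)=\Pi(Z_s,0)^{-1}(\mathrm{Id}+\Phi_s)\Pi(Z,0)\,\mathcal M(G_0,t).$$

The operator on the right is at distance $\lesssim\zeta^2$ from the identity. Now apply (3). □

**Lemma 12** *Under (H), line 5 is well defined. Each $G_j$ can be written as $\tilde G_j(E+N_j)$, where $\mathcal M(\tilde G_j,t)$ has a tableau $\tilde R_j$ in $B$ and*

$$N_j\in\mathfrak n(h_j),\qquad\|N_j\|\le\zeta e^{-\rho_jh_j},\qquad\beta_j:=\max_{0\le s\le\rho_j}\|\tilde R_j(s)-R_0\|\le\zeta.\tag{9}$$

*Proof* Lemma 11 gives the case $j=0$, with $\beta_0\lesssim\zeta^2$. Assume (9) up to the index $j$. Drop this index from $h,N,R,\tilde R,\omega$, and put $\vartheta=e^{-\rho_{j+1}h}$. Then $\|N\|\le\zeta\vartheta$. By (4), $R=\tilde R*(E+N)$ exists and $\|R-\tilde R\|\lesssim\zeta\vartheta$.

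Let $\|\cdot\|_\omega$ be the Euclidean norm of the entries of rate at least $h/2$, each multiplied by its weight $\omega(r_e)$. All these weights are at most $\vartheta^{-2}$. On the support of $\mathfrak n(h)$ they are at least $\vartheta^{-1}$.

*The least-squares residual is small.* Let $K_*=(E+N)^{-1}-E\in\mathfrak n(h)$. Then $R*(E+K_*)=\tilde R$, so (4) gives

$$\|R+J_RK_*-\tilde R\|\lesssim\zeta^2\vartheta^2.$$

If $r_e\ge h/2$, comparing $s=0$ with $s=\rho_j$ in (9) gives $|\tilde R_e|\le4\zeta\exp(-\rho_jr_e)$. Since $(\rho_j-\rho_{j+1})h/2=\kappa$, we get $\omega(r_e)|\tilde R_e|\le4\zeta^2$. Hence

$$\|R+J_RK_*\|_\omega\lesssim\zeta^2.\tag{10}$$

*The least-squares problem is well conditioned.* In the variables $\omega(r_f)K_f$, where $r_f\ge h$, its matrix has entries $\chi_{ef}(J_R)_{ef}$. Here $\chi_{ef}=\omega(r_e)/\omega(r_f)$ if $r_e\ge h/2$, and $\chi_{ef}=0$ otherwise.

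Put $x_{ef}=\exp(\rho_{j+1}(r_e-r_f))$. In the first case $\chi_{ef}$ lies between 1 and $x_{ef}$. In the second case $x_{ef}\le1/2$. So in both cases (5) and (9) give

$$|\chi_{ef}-1|\,|(J_{\tilde R})_{ef}|\le2|x_{ef}-1|\,|(J_{\tilde R})_{ef}|=2\big|(J_{\tilde R(\rho_{j+1})}-J_{\tilde R})_{ef}\big|\lesssim\zeta.$$

Also $\chi_{ef}\le\vartheta^{-1}$, so $\chi_{ef}|(J_R-J_{\tilde R})_{ef}|\lesssim\zeta$. Finally, $\|J_{\tilde R}-J_{R_0}\|\lesssim\zeta$. The matrix of the problem is therefore at distance $\lesssim\zeta$ from the restriction of $J_{R_0}$ to $\mathfrak n(h)$. This space consists of nilpotent matrices, so Lemma 9, applied at $G_0$, yields

$$\|K'\|_\omega\lesssim\|J_RK'\|_\omega\qquad(K'\in\mathfrak n(h)).$$

With (10), this shows that the minimizer $K$ satisfies $\|K-K_*\|_\omega\lesssim\zeta^2$.

*One layer is absorbed.* We have $G_{j+1}=\tilde G_j(E+N')$, where $N'=(E+N)(K-K_*)\in\mathfrak n(h)$. Since $\|N(K-K_*)\|\le\zeta\vartheta^2\|K-K_*\|_\omega$, it follows that $\|N'\|_\omega\lesssim\zeta^2$.

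Split $N'=N^-+N^+$, with $N^-$ supported on rates in $[h,2h)$ and $N^+\in\mathfrak n(2h)$. Put

$$\tilde G_{j+1}=\tilde G_j(E+N^-),\qquad N_{j+1}=(E+N^-)^{-1}N^+\in\mathfrak n(h_{j+1}).$$

Then $\|N_{j+1}\|\lesssim\zeta^2\vartheta^2$, so $\|N_{j+1}\|\le\zeta\vartheta^2=\zeta e^{-\rho_{j+1}h_{j+1}}$.

For $0\le s\le\rho_{j+1}$ we have $\|N^-(s)\|\le\|N'\|_\omega\lesssim\zeta^2$. By (4) and (5), $\tilde R_{j+1}$ exists and $\beta_{j+1}\le\beta_j+M^c\zeta^2$, with $c$ independent of $j$. If no difference $a_i-a_k$ lies in $[h,2h)$, then $N^-=0$ and $\beta_{j+1}\le\beta_j$. An increase thus occurs for at most $n^2$ indices. Hence $\beta_{j+1}\lesssim\zeta^2$, and (9) holds for $j+1$. □

**Theorem 13** *Under (H), Algorithm 2 returns an acceptable iterate for time $t+\rho$.*

*Proof* When line 5 ends, $h_j>2$. Lemma 10 then gives $\mathfrak n(h_j)=\{0\}$, so $G_j=\tilde G_j$. Since $\rho\le\rho_j$, (9) shows that the tableau of $\mathcal M(G^+,t+\rho)$ is within $\zeta$ of $R_0$.

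Write $\Pi(G_0,t)^{-1}(1,X,S)=(1,\hat X,\hat S)$. The product $\hat X\hat S$ is similar to $V^2$, and Lemmas 4 and 10 give $\|\hat X^{\pm1}\|,\|\hat S^{\pm1}\|\lesssim1$. The normalized vector $(1,\hat X^+,\hat S^+)$ in line 6 is at distance $\lesssim\zeta$ from $(1,\hat X,\hat S)$. Hence $\hat X^+\sim_{1+\beta}\hat X$ and $\hat S^+\sim_{1+\beta}\hat S$ with $\beta\lesssim\zeta$.

The returned pair is therefore strictly feasible. The square of its matrix $V$ is similar to $\hat X^+\hat S^+$, so each ordered eigenvalue of $V$ changes by a factor at most $1+\beta$. By Lemmas 2 and 4(c), $|\psi'|\lesssim1$ on the range concerned. Thus $\Psi$ grows by $\lesssim\zeta$, and so by at most $1\le\tau$. □

## 4 Iteration bound

### 4.1 Upper bound for the total number of steps

**Lemma 14** *Let a geodesic arc track the path within $M\ge810n^3$ on $I\subseteq[0,L]$.*

(a) *At most $M^{O(1)}\nu$ of the times stored by Algorithm 1 lie in $I$.*

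(b) *If all nonzero differences of its weights have modulus at least $\eta\in(0,1]$, this number is at most $n^{O(1)}(\eta^{-1}\log M+\nu)$.*

*Proof* By Lemma 8, we may assume that $I$ is regular, at the cost of a factor $n^{O(1)}$. Let $t_0$ be the first stored time in $I$, and let $t_1=\max I$. For a stored $t\in I$, put $u=\min\{t-t_0,\ t_1-t\}$.

Let $\kappa$ be the least power of two with $\kappa\ge c_0\log M$. If $u\ge1$, let $\ell$ be the largest power of two with $\ell\le u$. The iterate $X'$ selected for this $\ell$ has time in $[t_0,t-\ell]$. Thus (H) holds whenever (6) does, and in that case $\kappa,\ell\in\mathcal K$.

For (a), note that $\varphi(\ell)\le1/\ell$. If $u\ge u_0:=2e^{13\kappa}$, then (6) holds with $\rho=\ell e^{-13\kappa}$. Here $\rho\ge\beta u$ with $\beta=1/u_0$.

For (b), we have $\varphi(\ell)\le(4/\ell)e^{-\eta\ell/4}$. If $u\ge u_0:=104\kappa/\eta$, then (6) holds with $\rho=\ell/4$. Here $\rho\ge\beta u$ with $\beta=1/8$.

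Stored times are at least 1 apart, so at most $2u_0+2$ of them have $u<u_0$. At each of the others, Theorem 13 shows that the time advances by at least $\beta u$. Unless the algorithm leaves $I$, this multiplies $t-t_0$ by at least $1+\beta$ or multiplies $t_1-t$ by at most $1-\beta$. Both distances are monotone, and they lie in $[1,L]$ at these times. The total number is therefore $O(u_0+\nu/\beta)$, which proves both claims. □

**Theorem 15** *Assume the IPC, $n^{-1/2}\le\theta<1$, and a strictly feasible start with $\mu=1$ and $\Psi\le\tau=n\theta^2$. Let $L=\log(n/\epsilon)\ge2$ and $\Gamma\ge2$. Algorithm 1 returns a strictly feasible pair with $X\bullet S<9\epsilon$. Its number of steps is at most $(1-\theta)^{-1}$ times each of the following:*

(a) *$O(\sqrt n\,L)$;*

(b) *$(nd)^{O(1)}\,T\log\Gamma\,\log^4L$, if $[0,L]$ is covered by the intervals of $T$ algebraic arcs of degree at most $d$ that track the path within $\Gamma$;*

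(c) *$(n\Gamma)^{O(1)}\,T\log^4L$, if $[0,L]$ is covered by the intervals of $T$ geodesic arcs that track the path within $\Gamma$.*

*All implied constants are absolute.*

*Proof* Lemma 4(c) gives the bound on the gap. By Lemma 3 and Theorem 7, a $\mu$-update is followed by at most $2720\,\theta\sqrt n/(1-\theta)$ inner iterations. Each update advances the time by at least $\theta$, so there are at most $L/\theta+1$ updates.

A round has $O(\nu^3)$ predictor steps. At most $L/\nu^3$ rounds reach line 3, so there are $O(L)$ predictor steps in all. This proves (a).

The same estimates bound the steps in one round by $O(\sqrt n\,\nu^3/(1-\theta))$. Every round except possibly the last stores a time in $[0,L]$. Lemma 14(a), with $M=\max\{\Gamma,810n^3\}$, now gives (c).

For (b), Lemmas 5 and 6 provide $T\bar d^{\,O(1)}$ geodesic arcs with $\log M\le\bar d^{\,O(1)}\log(\Gamma L)$, and we may take $M\ge810n^3$. A difference of weights is an integer combination of 1 and at most four of the numbers $r_i/2$. If it is nonzero, its modulus is at least $1/(2\bar d^{\,4})$. Lemma 14(b) bounds the number of rounds by $T\bar d^{\,O(1)}\log(\Gamma L)$, and (b) follows. □

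### 4.2 Large-update and small-update methods

From here on $\theta$ is bounded away from 1. This includes both large and small updates, and the factor $(1-\theta)^{-1}$ becomes a constant.

**Corollary 16** *Suppose that some method traces a continuous curve of strictly feasible pairs along which $\mu=X\bullet S/n$ decreases strictly from 1 to $\epsilon/n$ and $\lambda_{\min}(XS)\ge\gamma\mu$, where $0<\gamma\le1$. Suppose that the curve has $T$ pieces, each lying on an algebraic curve of degree at most $d$. Under the assumptions of Theorem 15, Algorithm 1 takes at most*

$$(nd)^{O(1)}\,T\,\log(10n/\gamma)\,\log^4L$$

*steps.*

*Proof* On feasible pairs $\mu$ is an affine function of $(X,S)$, and affine maps do not raise degrees. So each piece gives an algebraic arc of degree at most $d$. By Lemma 4(b) it tracks the path within $10n/\gamma$. Apply Theorem 15(b). □

Line steps have $d=1$. A predictor that is a polynomial of degree $p$ in any parameter has $d\le p$.

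Bound (b) also applies to every instance. The central path satisfies the $n(n+1)/2$ quadratic equations $XS+SX=2\mu E$ on the feasible affine space, and their Jacobian in $(X,S)$ is nonsingular along the path [7]. By Bézout's theorem, the path is itself one arc of degree at most $2^{n(n+1)/2}$. This gives $2^{O(n^2)}\log^4L$ steps, whatever the data. A doubly logarithmic dependence on $1/\epsilon$, at a cost exponential in the dimension, is known for algebraic algorithms [18].

### 4.3 An exponential separation

Bound (c) does not follow from (a) and (b). To see this we use a variant of Khachiyan's example; see [15]. Let $n=2k+2$, and minimize $x_0$ subject to

$$X=\mathrm{diag}\left(\begin{pmatrix}1&x_1\\x_1&x_0\end{pmatrix},\dots,\begin{pmatrix}1&x_k\\x_k&x_{k-1}\end{pmatrix},\ x_k,\ x_k\right)\succeq0.$$

These matrices form an affine space, so the problem has the form (P).

**Theorem 17** *For this problem let $L=2^k$, and start at the center with $\mu=1$. Algorithm 1 takes $n^{O(1)}$ steps. In contrast, any family of algebraic arcs as in Theorem 15(b) satisfies $Td\log\Gamma\ge2^{\Omega(n)}$ as $n\to\infty$.*

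*Proof* Put $s_i=x_{i-1}-x_i^2$. The center minimizes $x_0/\mu-\sum_i\log s_i-2\log x_k$. The stationarity conditions are

$$s_1=\mu,\qquad\frac{2x_i}{s_i}=\frac1{s_{i+1}}\quad(1\le i<k),\qquad s_k=x_k^2.$$

They are solved by $x_i=\frac12(4\mu)^{2^{-i}}$, for which $s_i=x_i^2$. In particular the IPC holds. The $i$th block of $X_t$ equals

$$\begin{pmatrix}1&0\\0&x_i\end{pmatrix}\begin{pmatrix}1&1\\1&2\end{pmatrix}\begin{pmatrix}1&0\\0&x_i\end{pmatrix},$$

and the middle matrix has its eigenvalues in $[\frac13,3]$. So the single geodesic $\mathrm{diag}(1,x_1^2,\dots,1,x_k^2,x_k,x_k)$ tracks the path within 3. Theorem 15(c) gives the first claim.

The second claim is clear if $\bar d=nd\ge2^k$. Otherwise choose $i\le k$ with $\bar d<2^i\le2\bar d$. Some pivot of $X_t$ is a constant multiple of $\exp(-2^{-i}t)$, and the same pivot of a tracking arc is within a factor $\Gamma$ of it. Every fraction with denominator at most $\bar d$ differs from $2^{-i}$ by at least $1/(2\bar d^{\,2})$. Each interval in Lemma 5 therefore has length at most $\bar d^{\,O(1)}\log\Gamma$. Thus $2^k=L\le T(nd)^{O(1)}\log\Gamma$, which proves the claim. □

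## 5 Conclusion

Under the IPC and from a start near the central path, we have bounded the number of steps of a kernel-based IPM by the number of algebraic or geodesic arcs needed to approximate the path. The overhead is polynomial in $n$, in $\log\log(n/\epsilon)$ and in the parameters of the arcs. The worst-case bound is $O(\sqrt n\log(n/\epsilon))$ for both large and small updates.

The number of arcs depends on the instance, so these bounds do not give a strongly polynomial algorithm. They concern exact arithmetic, and their polynomial factors are large. For line segments in LO, the bound of [3] is sharper. We do not know whether the dependence on $\Gamma$ in Theorem 15(c) can be made logarithmic.
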